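# When Robot-Centric Sampling Beats Human-Centric Sampling: Exact Exponents for Learning from a Fallible Supervisor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot can learn from a person who drives it (Human-Centric sampling, HC) or from a person who labels its own rollouts afterwards (Robot-Centric sampling, RC). Laskey et al. argued, mainly from experiments, that the better choice depends on model expressiveness, the difficulty of recovery, and the reliability of retroactive labels. We determine this tradeoff over all learning algorithms. Suppose that some policy in the class makes at most $m$ errors in an episode of length $T$, even when $r$ of its controls are overridden, and that at most $b$ retroactive labels per episode are wrong. For fixed $m,r,b$ and up to a logarithmic factor, HC with noise injection needs $T^m$ episodes and RC needs $T^{(m+b-r)_+}$. For an imperfect model, RC therefore wins exactly when $r>b$. We also find the exponent for combining the two, which can be half that of either. For growing budgets there is a threshold at $r=m+b$. Below it, every RC algorithm needs a number of episodes exponential in the shortfall. Above it, a voting rule learns at a rate independent of the horizon, even with continuous controls and arbitrary dynamics.

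## I. Introduction

In Learning from Demonstrations (LfD), a robot should agree with its supervisor on the states that the robot itself visits. HC sampling collects labels on the supervisor's states, so errors can compound [2]. RC algorithms such as DAgger collect labels on the robot's states [3].

Laskey et al. [1] identified two costs of RC. People label poorly when they cannot see the effect of their controls, and a poor rollout can reach states whose recovery behavior is too complex to learn. They also observed that DAgger's regret bound compares policies on whichever states training happened to visit, and they gave an example in which DAgger can settle on the wrong policy. That example concerns one algorithm. It leaves open when RC is the better source of data.

We answer this question in terms of three budgets, one for each effect in [1]:

- $m$, the number of errors per episode made by a good policy in the class;
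- $r$, the number of adversarial pushes under which that policy stays good;
- $b$, the number of wrong retroactive labels per episode.

No policy is assumed to be accurate more than $r$ pushes away. Theorem IV.1 shows that the optimal number of episodes is $T^e$, up to a logarithmic factor, with the following exponents.

| Sampling | Exponent $e$ |
|---|---|
| HC, with noise injection | $m$ |
| RC | $(m+b-r)_+$ |
| Mixed HC and RC | $\min\{m,\ \max\{(m-r)_+,\ \lfloor (m+b-r)_+/2\rfloor\}\}$ |

Each push that the model tolerates saves RC a factor of $T$, and each mislabel costs it a factor of $T$. For an expressive model ($m=0$), HC has exponent zero, while every RC algorithm has a positive exponent once $b>r$. The two sources are also complementary. If $m=r=b=4$, each alone needs about $T^4$ episodes, and together they need about $T^2$.

Two further results accompany the table. When $r>m+b$, a voting rule learns at a rate with no factor of $T$, for budgets of any size and any metric loss (Theorem IV.2). When the benchmark is the best policy's own loss, as in [1], no sampling method with polynomially many episodes removes quadratic compounding (Corollary IV.6).

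## II. Related Work

We group earlier results by sampling method.

**HC.** Ross and Bagnell showed that per-step error $\epsilon$ can cost $T^2\epsilon$ [2]. Foster et al. proved horizon-free guarantees for cloning when the class contains the supervisor, and showed that interaction does not improve them in the worst case [4]. Their deterministic setting is our case $m=b=0$. Guarantees under misspecification [4], [5] use distances between trajectory distributions. For a deterministic supervisor, these are vacuous once every policy errs in every episode. Noise injection into demonstrations was proposed in DART [6].

**RC.** DAgger's bound involves the best loss on the states visited by its iterates [3], which our assumption does not control. Li and Zhang match the rate of cloning with an RC algorithm when $m=b=0$ [7]. Čertík studies agnostic learning from runs that end at the first error [8]. Exponential lower bounds are known for misspecified policy search with expert feedback [9], [10]. Other work obtains guarantees for misspecified classes from assumptions about rewards [11], from realizable value functions [12], or from the teacher's action probabilities [13]. To our knowledge, the exponents above and the threshold $r=m+b$ are new.

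**Fallible Supervisors.** RC can be exponentially better than HC when both receive noisy labels and the noise has a margin or a known form [14], [15]. Lee et al. give optimal RC rates for known noise [16]. Following the user study in [1], we instead allow systematic errors that affect only retroactive labels.

**Techniques.** We use weighted voting [17], the Prod update [18], and importance weighting as in EXP4 [19] and the random trajectory method [20]. Our pushes are a budgeted form of action robustness [21]. The distinction between common and rare controls in Section IV-D resembles the sunflower structure of [10]. The lower bounds build on the standard combination lock.

## III. Problem Statement and Background

**Modeling Choices and Assumptions.** An episode has $T$ steps. The initial distribution and the Markov dynamics $p(x_{t+1}\mid x_t,u_t)$ are unknown. At each step a pair $(y_t,\tilde y_t)$ is drawn from an unknown distribution that depends on $x_t$. Here $y_t$ is the control that the supervisor would give when driving, and $\tilde y_t$ is the retroactive label.

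The surrogate loss $l$ is a metric on the control set $\mathcal U$. Except in Section IV-B, $\mathcal U=\mathbb Z_A$ with $A\ge2$, $l$ is the $0/1$ loss, and all budgets are integers.

**Policies and Budgets.** The learner knows a finite class $\Pi$ of maps from states to controls. A *controller* is any rule for choosing $u_t$ from the states so far and the earlier controls, possibly at random.

A policy $\pi$ makes an *error* when $\pi(x_t)\ne y_t$, and the robot makes a *mistake* when $u_t\ne y_t$. *Label errors* and *label mistakes* are defined in the same way with $\tilde y_t$.

An $(m,r,b,\delta)$-*task* satisfies two conditions.

1. There is a policy $\pi^\circ\in\Pi$ with the following property. Under every controller that surely has $\sum_t l(u_t,\pi^\circ(x_t))\le r$, we have $\sum_t l(\pi^\circ(x_t),y_t)\le m$ with probability at least $1-\delta$.
2. On every trajectory, $\sum_t l(y_t,\tilde y_t)\le b$.

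The learner knows $m,r,b$. We write $M=m+b$.

Call $\pi$ *active* at step $t$ if $\sum_{s<t}l(u_s,\pi(x_s))\le r$. Under an arbitrary controller,

$$\Pr\Big(\sum_{t:\ \pi^\circ\text{ active}} l(\pi^\circ(x_t),y_t)>m\Big)\le\delta. \tag{1}$$

To see this, switch to $\pi^\circ$ at the first step whose control would exceed the budget $r$. The states and labels up to and including that step are unchanged, and Condition 1 applies.

**Objective.** After $n$ episodes the learner outputs a controller, which runs without labels. It *fails at tolerance $k$* if $\sum_t l(u_t,y_t)>k$ in a fresh episode. Failure probabilities include the randomness of training.

**HC.** Before each episode, the learner chooses a noise pattern $\xi\in\mathbb Z_A^T$, possibly using earlier data. The supervisor drives, the robot executes $u_t=y_t+\xi_t$, and the learner sees every pair $(x_t,y_t)$. Plain demonstration is $\xi=0$.

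**RC.** The learner runs a controller and then sees every pair $(x_t,\tilde y_t)$.

**Mixed.** The learner may use episodes of both kinds.

**Weight Updates.** All our algorithms keep a distribution $w_i$ on $\Pi$, starting from the uniform one. After observing scores $z_i:\Pi\to[-1,1]$, they set $w_{i+1}(\pi)\propto w_i(\pi)(1-\eta z_i(\pi))$, where $0<\eta\le1/2$. For every $\pi$ [18],

$$\sum_{i=1}^n\langle w_i,z_i\rangle\le\frac{\ln|\Pi|}{\eta}+\sum_{i=1}^n\big(z_i(\pi)+\eta|z_i(\pi)|\big). \tag{2}$$

Indeed, start the unnormalized weights at 1. Their final sum is at most $|\Pi|\exp(-\eta\sum_i\langle w_i,z_i\rangle)$ and at least $\prod_i(1-\eta z_i(\pi))$. Then use $\ln(1-x)\ge-x-x^2$ for $x\le1/2$.

Each algorithm associates a controller with each $w$. It outputs the controller of $w_i$ for a uniformly random round $i$.

## IV. Theoretical Analysis

We first state the comparison. We then give three algorithms, followed by the matching lower bounds.

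### A. Comparing the Sampling Methods

**Theorem IV.1.** *Fix $m,r,b,A$ and a tolerance $k\ge m+2b$. For each sampling method, let $N(T)$ be the least number of episodes with which some algorithm fails with probability at most $1/10$ on every $(m,r,b,0)$-task with $|\Pi|\le T^{M+1}$. There are constants $c,C>0$ such that, for all large $T$,*

$$cT^{e}\le N(T)+1\le CT^{e}\log T,$$

*where*

$$e_{\rm HC}=m,\qquad e_{\rm RC}=(M-r)_+,\qquad e_{\rm mixed}=\min\Big\{m,\max\Big\{(m-r)_+,\Big\lfloor\tfrac{(M-r)_+}{2}\Big\rfloor\Big\}\Big\}.$$

The upper bounds are Theorems IV.3 and IV.4, which hold for every finite class and every $\delta$. The lower bounds follow from Theorem IV.5.

### B. Horizon-Free RC Sampling

Consider a car that leaves the road and enters terrain where no policy in the class drives well. Labels from that terrain should not count against a policy that would have stayed on the road. We therefore judge a policy only while it is active. The danger is that most policies become inactive before anything is learned about them. Letting the active policies vote prevents this.

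In this subsection, $\mathcal U$ is a finite metric space or $\mathbb R^d$ with a norm, and the budgets are real with $r>M$. Let $\bar l=\min\{l,2r\}$. Each round has two steps.

*Step 1.* Run the controller

$$u_t\in\arg\min_u\sum_{\pi\text{ active at }t}w(\pi)\,\bar l(u,\pi(x_t)).$$

This requires no labels.

*Step 2.* Call $\pi$ *refuted* if the sum of $l(\pi(x_t),\tilde y_t)$ over its active steps exceeds $M$. Update with $z(\pi)=\mathbf 1\{\pi\text{ refuted}\}$ and $\eta=1/2$.

**Theorem IV.2.** *If $r>M$, then after $n$ RC episodes the probability of failure at tolerance $m+2b+r$ is at most*

$$\frac{r}{r-M}\Big(6\delta+\frac{8\ln|\Pi|}{n}\Big).$$

*This holds even if the labels are chosen adversarially after the episode, subject to Condition 2. For the $0/1$ loss and any $r\ge M$, the algorithm can be tuned to fail at tolerance $2m+3b$ with probability at most $(2M+1)(6\delta+8\ln|\Pi|/n)$.*

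*Proof.* We show that in every failing episode, the refuted policies have total weight $R\ge(r-M)/(4r)$.

In a failing episode, Condition 2 gives $\sum_t l(u_t,\tilde y_t)>M+r$. The function $\bar l$ is a metric, and replacing $l$ by $\bar l$ does not change whether a sum exceeds a threshold smaller than $2r$. Let $\sigma$ be the first time at which $c=\sum_{t\le\sigma}\bar l(u_t,\tilde y_t)$ exceeds $M+r$. Then $c\le M+3r$.

Summing over the steps $t\le\sigma$ at which $\pi$ is active, define

$$e_\pi=\sum\bar l(\pi(x_t),\tilde y_t),\qquad o_\pi=\sum\bar l(\pi(x_t),u_t).$$

At every step, $\tilde y_t$ is a candidate in the minimization that defines $u_t$. Hence

$$\sum_\pi w(\pi)(e_\pi-o_\pi)\ge0.$$

The triangle inequality gives $e_\pi-o_\pi\le c\le M+3r$ for every $\pi$.

Suppose that $\pi$ is not refuted, so $e_\pi\le M$. If it is inactive at $\sigma$, then $o_\pi>r$. If it is active at $\sigma$, then $o_\pi\ge c-e_\pi>r$. In both cases $e_\pi-o_\pi\le M-r$. Therefore

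$$0\le R(M+3r)-(1-R)(r-M),$$

which gives $R\ge(r-M)/(4r)$.

The controller of round $i$ thus fails with probability at most $\frac{4r}{r-M}\mathbb E\langle w_i,z_i\rangle$. By (1) and Condition 2, $\mathbb Ez_i(\pi^\circ)\le\delta$. Applying (2) proves the first bound.

For the $0/1$ loss, pushes are integers, so Condition 1 also holds with $M+1/2$ in place of $r$. Running the algorithm with this value gives the second bound. ∎

### C. HC Sampling with Injected Noise

A policy with few errors follows a path that a slightly perturbed supervisor also follows. Let

$$V_h=\sum_{j\le h}\binom Tj(A-1)^j\le(1+TA)^h$$

be the number of noise patterns with at most $h$ nonzero entries. Draw $\xi$ uniformly from these patterns.

Let $\mu$ be a deterministic controller. Let $\rho$ be a random time, possibly infinite, such that $\{\rho=t\}$ is determined by $x_{1:t},y_{1:t},u_{1:t-1}$. In an HC episode, let $I(\mu,\rho)$ be the indicator that $\rho\le T$, the controls before $\rho$ agree with $\mu$, and $\xi_t=0$ for all $t\ge\rho$. Then

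$$\mathbb E\,I(\mu,\rho)=\frac1{V_h}\Pr\nolimits_\mu(\rho\le T,\text{ with at most }h\text{ mistakes before }\rho). \tag{3}$$

Indeed, each history of $\mu$ in the event on the right is counted by exactly one pattern: its differences $u_t-y_t$ for $t<\rho$, followed by zeros. Given that pattern, the history has the same transition and label probabilities as under $\mu$.

**Theorem IV.3.** *With $n$ HC episodes, one can output a policy in $\Pi$ that fails at tolerance $m$ with probability at most $\frac32\delta+2V_m\ln|\Pi|/n$.*

*Proof.* Take $h=m$, and let $\rho_\pi$ be the time of the $(m+1)$-st error of $\pi$. Use $z(\pi)=I(\pi,\rho_\pi)$ and $\eta=1/2$. The controller of $w$ draws a policy from $w$ and runs it. By (3), $V_m\mathbb Ez(\pi)$ is the failure probability of $\pi$, which is at most $\delta$ for $\pi^\circ$. Apply (2). ∎

### D. RC and Mixed Sampling Below the Threshold

When $r<M$, the robot must sometimes try a control that few policies propose. Each such control costs a factor of about $T$ in data, so we execute as few as possible.

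A rare proposal that contradicts the label is either wrong or mislabeled. RC data alone cannot tell these apart. The mixed algorithm uses HC data to credit rare proposals made where the popular control is truly wrong. Where HC data cannot reach, the robot has already made many mistakes, and so much of the budget $M$ has been spent.

**Theorem IV.4.** *Let $h=(M-r)_+$ for RC sampling, and let $h=\max\{(m-r)_+,\lfloor(M-r)_+/2\rfloor\}$ for mixed sampling. For $0<\epsilon\le1$, one can achieve failure probability at most $\delta+\epsilon$ at tolerance $m+2b$ using*

$$\big(2A(M+1)/\epsilon\big)^{O(M+1)}\,T^h\ln|\Pi|$$

*episodes.*

*Proof.* Note that $h\le M$. Set

$$\alpha=\frac\epsilon7,\qquad\theta=\frac{\alpha}{A^2(M+1)},\qquad L=\Big\lceil\frac{M+1}{\theta\alpha}\Big\rceil,$$

$$K=(1+TA)^h(1+LA)^{M+1},\qquad\tau=\frac\alpha K,\qquad D=r+h+1.$$

*Step 1: the controller.* Given $w$, we define recursively a cell $C_t\subseteq\Pi$ along each history, and an edited version $\bar\pi$ of each policy. Start with $C_0=\Pi$.

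At step $t$, a control is *common* if the policies in $C_{t-1}$ that propose it carry at least a fraction $\theta$ of the cell's weight. Otherwise it is *rare*. Let $v_t$ be the proposal of largest weight, with ties broken in a fixed order. It is common because $\theta\le1/A$.

A policy in $C_{t-1}$ *departs* if its proposal is rare. The controller $\bar\pi$ applies $v_t$ at the first $r$ departures of $\pi$ and at all departures from the $D$-th on. We call these steps *edited*. At all other steps it applies $\pi(x_t)$, so it executes at most $h$ rare controls. The cell $C_t$ consists of the policies $\pi\in C_{t-1}$ for which $\bar\pi$ applies $u_t$.

The controller $Q_w$ draws $\pi\sim w$ and runs $\bar\pi$. Conditional on the history through $(x_t,y_t,\tilde y_t)$, the drawn policy has law $w(\cdot\mid C_{t-1})$. On such histories, the likelihood ratio of a fixed $\bar\pi$ to $Q_w$ is

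$$\mathbf 1\{\pi\in C_{t-1}\}/w(C_{t-1}). \tag{4}$$

Let $F$ be the event that the robot makes more than $M$ label mistakes. By Condition 2, failure at tolerance $m+2b$ implies $F$. Let $\sigma$ be the time of the $(M+1)$-st label mistake, or $T$ if there is none.

*Step 2: the cell is rarely small.* Call a step a *split* if it has at least two common controls. At a split, some common control differs from $\tilde y_t$, so a label mistake has conditional probability at least $\theta$. The expected number of splits through $\sigma$ is therefore at most $(M+1)/\theta$. By Markov's inequality, there are more than $L$ with probability at most $\alpha$.

A *plan* lists at most $h$ pairs (time, control) and at most $M+1$ pairs (split number in $\{1,\dots,L\}$, control). It prescribes the listed control where there is one, giving priority to the first list. Elsewhere it prescribes $\tilde y_t$ at splits and $v_t$ at other steps. There are at most $K$ plans. Every run with at most $L$ splits through $\sigma$ follows some plan through $\sigma$.

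For a fixed plan, $\mathbf 1\{\text{plan followed through }t\}/w(C_t)$ is a nonnegative supermartingale starting at 1. This is because each control is executed with conditional probability equal to the fraction of cell weight that it retains. Hence the plan is followed through $\sigma$ with $w(C_\sigma)<\tau$ with probability at most $\tau$. A union bound gives

$$Q_w(w(C_\sigma)<\tau)\le\alpha+K\tau=2\alpha. \tag{5}$$

*Step 3: departures rarely occur where $v_t$ is wrong.* At any step, the drawn policy departs with conditional probability at most $A\theta$, while $u_t=v_t$ with conditional probability at least $1/A$. So the expected number of departures with $t\le\sigma$ and $v_t\ne\tilde y_t$ is at most $A^2\theta$ times the expected number of label mistakes through $\sigma$. Thus

$$Q_w(\text{the drawn policy departs at some }t\le\sigma\text{ with }v_t\ne\tilde y_t)\le\alpha. \tag{6}$$

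Say that $\pi$ earns *credit* if it departs at a step with $v_t\ne y_t$ before which the robot has made at most $h$ mistakes. The same argument, stopped at the $(h+1)$-st mistake, gives

$$Q_w(\text{the drawn policy earns credit})\le A^2\theta(h+1)\le\alpha. \tag{7}$$

*Step 4: failure leads to blame.* Say that $\pi\in C_{t-1}$ is *blamed* at a time $t$, no later than its $D$-th departure, in either of two cases:

- (i) it makes its $(M+1)$-st label error at $t$;
- (ii) $t$ is its $D$-th departure, and all $D$ departures were label errors.

Let $t_\pi$ be the first such time.

Suppose that $F$ occurs and the event in (6) does not. Then every departure of the drawn policy through $\sigma$ is a label error, and no edited step through $\sigma$ is a label mistake. If the $D$-th departure occurs by $\sigma$, then (ii) holds. Otherwise the robot's $M+1$ label mistakes are label errors of the drawn policy, and (i) holds. In both cases the drawn policy is blamed by time $\sigma$.

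From one RC episode of $Q_w$, compute for every $\pi$

$$g(\pi)=\mathbf 1\{\pi\text{ blamed}\}\min\{1,\tau/w(C_{t_\pi-1})\}.$$

By (4),

$$\tau\Pr\nolimits_{\bar\pi}\big(\pi\text{ blamed},\ w(C_{t_\pi-1})\ge\tau\big)\le\mathbb Eg(\pi)\le\tau\Pr\nolimits_{\bar\pi}(\pi\text{ blamed}).$$

Averaging over $w$ and using (5) and (6) gives

$$Q_w(F)\le\mathbb E\langle w,g\rangle/\tau+3\alpha. \tag{8}$$

For RC sampling, set $g'=0$. For mixed sampling, also collect one HC episode as in (3). Set $g'(\pi)=\tau V_h\,I(\bar\pi,\rho_\pi)$, where $\rho_\pi$ is the first departure of $\pi$ with $v_t\ne y_t$. Then $0\le g'\le1$ and $\mathbb Eg'(\pi)=\tau\Pr_{\bar\pi}(\pi\text{ earns credit})$. In both cases, (7) gives $\mathbb E\langle w,g'\rangle\le\tau\alpha$.

We update with $z=g-g'$ and $\eta=\alpha$.

*Step 5: the good policy has $\mathbb Ez(\pi^\circ)\le\tau\delta$.* Under $\bar\pi^\circ$, the policy $\pi^\circ$ is active through its $D$-th departure, or through $T$ if there is none. By (1), with probability at least $1-\delta$ it makes at most $m$ errors in this period. Assume that this event holds. Then at most $M$ steps in the period are errors or mislabels, so (i) is impossible.

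For RC sampling, $D>M$, so (ii) is impossible too, and the claim follows.

For mixed sampling, it suffices to show that (ii) implies credit. The choice of $h$ gives $D>m$ and $D+h+1>M$. Suppose that (ii) holds without credit.

If the robot makes at most $h$ mistakes before the $D$-th departure, then $v_t=y_t$ at all $D$ departures. Each departure is then an error, contradicting $D>m$.

Otherwise, let $t_0$ be the time of the $(h+1)$-st mistake. Every departure through $t_0$ has $v_t=y_t$. So these departures are errors, and the edited ones are not mistakes. The first $h+1$ mistakes are therefore errors of $\pi^\circ$ at unedited steps. There are two possibilities.

- One of these mistakes is a departure. It is preceded by $r$ edited departures, so $\pi^\circ$ has at least $r+h+1=D>m$ errors.
- None of them is a departure. Together with the $D$ departures, they give $D+h+1>M$ distinct steps, each an error or a mislabel.

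Both are contradictions, and the claim follows.

*Step 6: conclusion.* We also have $\mathbb E|z(\pi^\circ)|\le2\tau$. After $n$ rounds, (2) and (8) give

$$\frac1n\sum_i\mathbb E\,Q_{w_i}(F)\le4\alpha+\frac1{n\tau}\sum_i\mathbb E\langle w_i,z_i\rangle\le\delta+6\alpha+\frac{\ln|\Pi|}{\alpha n\tau}.$$

This is at most $\delta+\epsilon$ once $n\ge K\ln|\Pi|/\alpha^3$. Each round uses at most two episodes. ∎

### E. Lower Bounds

We combine two obstacles. A *gate* leads to a region that an autonomous robot often enters but a perturbed supervisor rarely does. A *lock* requires a few precisely timed controls that the labels do not reveal.

For $i\ge1$ and $q>r$, define

$$G_i=\Big(\frac{k}{\lfloor T/(12i)\rfloor}\Big)^{i},\qquad H_q=\big(\lfloor T/(3q)\rfloor-1\big)^{-(q-r)}.$$

**Theorem IV.5.** *Let $T\ge12M$ and $m\le k<T/6$. Suppose that an algorithm uses $n$ episodes and fails at tolerance $k$ with probability at most $1/10$ on every $(m,r,b,0)$-task with $|\Pi|\le T^{M+1}$. Then:*

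- *(a) for HC sampling and $m\ge1$, $\ nG_m\ge1/10$;*
- *(b) for RC sampling and $M>r$, $\ (n+1)H_M\ge1/10$;*
- *(c) for mixed sampling and $m>r$, $\ (n+1)H_m\ge1/10$;*
- *(d) for mixed sampling, $1\le i\le m$ and $M-i>r$, $\ (n+1)(G_i+H_{M-i})\ge1/10$.*

*The hard tasks have deterministic transitions, supervisors and labels.*

*Proof.* We describe the tasks using hidden random choices that are fresh in each episode. To make a task deterministic, put a uniformly random tag in the initial state. Let the hidden choices be a function of the tag, drawn at random once. The state records the tag, the time, the past controls and a flag described below.

With enough tags, the $n+1$ training and test episodes have distinct tags with probability at least $0.99$. So the description with fresh choices is accurate up to probability $0.01$. A lower bound averaged over the random task then holds for some fixed task.

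An episode has two stages of length $\lfloor T/3\rfloor$, followed by a final stage of length at least $T/3$.

*The gate of size $i$.* If $i=0$, the supervisor plays 0 in the first stage and the gate always opens.

If $i\ge1$, the first stage contains $4i$ disjoint blocks of length $\lfloor T/(12i)\rfloor$. One uniformly random step in each block is secretly marked. The supervisor plays a fair bit at marked steps and 0 elsewhere. Over the marked steps, one counter records the supervisor's ones and another records the robot's mistakes. Once either reaches $i$, both stop, and the supervisor plays 0 for the rest of the stage.

The gate opens if the mistake counter reached $i$ and the robot made at most $k$ mistakes in the whole stage. The flag shows the outcome at the end of the stage. If the gate is closed, the supervisor and all policies play 0 from then on. All policies also play 0 in the first stage, so they make at most $i$ errors there under any pushes.

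In an HC episode, the mistakes occur exactly on the support of $\xi$, which is independent of the marks. Opening the gate requires at most $k$ support points in the first stage, of which $i$ are marked. This has probability at most $G_i$.

In the test episode, the first-stage controls are independent of the marks and bits. Condition on the controls and marks, and suppose first that the controls lie in $\{0,1\}$. Flipping the bits at the steps where the robot plays 1 exchanges the two counters. By symmetry and Chebyshev's inequality, $4i$ fair bits contain fewer than $i$ ones with probability at most $i/(2(i+1)^2)\le1/8$. The mistake counter therefore reaches $i$ with probability at least $7/16$. Controls outside $\{0,1\}$ are always mistakes and can only increase this probability. So with probability at least $7/16$, either the robot has already failed or the gate opens.

*Proof of (a).* Use a gate of size $m$. Behind it, the supervisor always plays one fixed, uniformly random bit. The class has one policy for each value of that bit, and the labels are truthful. The correct policy makes at most $m$ errors under any pushes.

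Unless a training episode opens the gate, training is identical for the two values of the bit. Any sequence of final-stage controls makes at least $T/6$ mistakes for one of the two values. The failure probability is therefore at least $7/32-0.01-nG_m$, which proves (a).

*The lock.* Fix a gate size $i\le m$ and a number $b'\le b$, and let $q=m-i+b'>r$. The second stage contains $q$ disjoint blocks of length $\lambda=\lfloor T/(3q)\rfloor$. A *key* is a binary string for this stage with a single 1 in each block and zeros elsewhere.

The class has one policy for each key. Behind an open gate, that policy plays its key in the second stage and 0 in the final stage. One key $s$ is chosen uniformly and is fixed across episodes. Behind an open gate, the supervisor acts as follows.

- In the second stage, it plays $s$ on the first $b'$ blocks and 0 elsewhere. All retroactive labels in this stage are 0.
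- In the final stage, it plays 0 if the robot's second-stage controls were within Hamming distance $r$ of $s$. Otherwise it plays fresh fair bits.

All other labels are truthful. There are at most $b'$ mislabels. Under at most $r$ pushes, the policy of $s$ makes at most $i+q-b'=m$ errors. So this is an $(m,r,b,0)$-task.

We claim that a fixed control string is within distance $r$ of $s$ with probability at most $H_q$. Let $d_j$ be its distance from $s$ on block $j$. If the string has a single 1 and otherwise zeros on that block, then $d_j=0$ with probability $1/\lambda$ and $d_j=2$ otherwise. In every other case $d_j\ge1$. Hence $\mathbb E(\lambda-1)^{1-d_j}\le1$. The blocks are independent, so Markov's inequality gives

$$\Pr\Big(\sum_jd_j\le r\Big)\le(\lambda-1)^{-(q-r)}=H_q.$$

Now consider a *null task* with the same gate. Behind the gate, its supervisor and labels are 0 throughout the second stage and are always fair bits in the final stage. On the null task, the learner fails with probability at least $7/32$, and all its controls are independent of $s$.

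Couple the two tasks by using the same randomness. They give the same training data, and the same test mistakes in the first and final stages, unless one of two events occurs.

1. One of the $n+1$ second-stage control strings is within distance $r$ of $s$. This has probability at most $(n+1)H_q$.
2. We have $b'>0$, and an HC episode opens the gate. For $i\ge1$, this has probability at most $nG_i$.

The bound $7/32$ used only mistakes in the first and final stages. Since $7/32-0.01-1/10>1/10$, the two events must have total probability at least $1/10$.

Taking $(i,b')=(0,b)$ gives (b), and taking $(0,0)$ gives (c). In both cases the second event is impossible. Taking $(i,b)$ gives (d). ∎

*Proof of Theorem IV.1.* Theorems IV.3 and IV.4 give the upper bounds, with a mixed learner using the better of the two. For fixed budgets, $G_i=O(T^{-i})$ and $H_q=O(T^{r-q})$. Parts (a) and (b) give the HC and RC lower bounds, and part (c) gives the mixed lower bound with exponent $(m-r)_+$. Finally, let $i=\min\{m,\lfloor(M-r)_+/2\rfloor\}$. If $i\ge1$, then $M-i-r\ge i$, so part (d) gives the exponent $i$. The larger of $(m-r)_+$ and $i$ equals $e_{\rm mixed}$. ∎

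Part (b) also applies to growing budgets. For any $r<M\le T/12$, RC needs at least $3^{M-r}/10-1$ episodes, even at tolerances just below $T/6$. For $r\ge M$, Theorem IV.2 needs only $O((M+1)\ln|\Pi|)$ episodes.

### F. Competing with the Best Policy

The objective in [1] is the expected on-policy loss $J(\pi)=\mathbb E_\pi\sum_tl(u_t,y_t)$. Let $J^*=\min_{\pi\in\Pi}J(\pi)$. The next result assumes nothing about recovery.

**Corollary IV.6.** *Fix integers $j\ge0$ and $A\ge2$, and let $T$ be large. In every environment, HC sampling can achieve*

$$\mathbb EJ(\hat\pi)\le\frac{3T}{2(j+1)}J^*+\epsilon T$$

*with $O(T^j\ln|\Pi|/\epsilon)$ episodes. Conversely, even with truthful labels and $|\Pi|\le T^{j+1}$, no mixed algorithm with $o(T^{j+1})$ episodes can guarantee*

$$\mathbb EJ(\hat\pi)\le\frac{T}{36(j+1)}J^*+\frac T{36}.$$

*Proof.* Use (3) with $h=j$. For $0\le a\le j$, let $I_a(\pi)$ be the indicator $I(\pi,\rho)$ with $\rho$ the time of the $(a+1)$-st error of $\pi$. It can equal 1 only if $\xi$ has exactly $a$ nonzero entries. Therefore

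$$z(\pi)=\frac1T\Big(\sum_{a<j}I_a(\pi)+(T-j)I_j(\pi)\Big)\in[0,1].$$

By (3), $TV_j\,\mathbb Ez(\pi)=\mathbb E_\pi\phi(c)$. Here $c$ is the number of mistakes, $\phi(c)=c$ for $c\le j$, and $\phi(c)=T$ otherwise. Since $c\le\phi(c)\le Tc/(j+1)$, inequality (2) with $\eta=1/2$ gives the upper bound for $n\ge2V_j\ln|\Pi|/\epsilon$.

For the converse, use the lock with $i=b'=r=0$ and $q=j+1$, so that $J^*\le j+1$. The gate is always open. The learner makes at least $T/6$ mistakes with probability at least $1/2-0.01-o(1)>1/3$. Hence $\mathbb EJ(\hat\pi)>T/18$. ∎

If $J^*=\epsilon_0T$, the leading term is of order $T^2\epsilon_0/(j+1)$. So for this objective, quadratic compounding survives every fixed polynomial budget of RC data, and noise injection attains the best approximation factor up to a constant.

Finally, suppose that $b=0$ and $r=m$. Theorem IV.2 reaches $2m$ mistakes with polynomially many episodes, whereas Theorem IV.4 reaches $m$ mistakes at a cost exponential in $m$. The factor two cannot be improved cheaply.

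**Theorem IV.7.** *Let $A=2$, $b=0$, $r=m$ and $T\ge9m$, and let $1\le a<m$ be an integer. A mixed algorithm that fails with probability at most $1/10$ at a tolerance below $2m-2a$ on all $(m,m,0,0)$-tasks with $|\Pi|\le2^{5m}$ needs $n+1\ge\frac1{10}\exp(a^3/(8m^2))$.*

*Proof.* A key now has one segment of length $2m-a$ with $m-a$ ones, followed by a segment of length $4a$ with $a$ ones. Choose the true key $s$ uniformly. Each policy plays its key and then 0. Each episode has a hidden fair coin, implemented with tags as before.

On heads, the supervisor plays 1 through the first segment. The state then enters a flagged region where the supervisor and all policies play 0.

On tails, the supervisor plays 0 through both segments. Let $u$ be the robot's controls on these segments, and let $|u|$ be its number of ones. In the remaining steps, of which there are at least $4m$, the supervisor plays 0 if $|u|\le a$ or $u$ is within distance $m$ of $s$. Otherwise it plays fair bits.

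In both cases, the policy of $s$ makes $m$ errors under at most $m$ pushes.

A fixed $u$ is within distance $m$ of $s$ only if at least half of its ones are ones of $s$. Both segments have density at most $1/2-a/(4m)$. A sum $S$ of $d$ binary values sampled without replacement satisfies $\mathbb Ee^{t(S-\mathbb ES)}\le e^{dt^2/8}$ [22]. Applying this to the two independent segments, the Chernoff bound shows that for $|u|>a$ the event has probability at most $p=\exp(-a^3/(8m^2))$.

In the null task, drop the condition involving $s$. The robot's first-segment controls at test time are independent of the coin. If they contain at most $a$ ones, it fails on heads. Otherwise it fails on tails with probability at least $1/2$. Coupling as in Theorem IV.5 gives failure probability at least $1/4-0.01-(n+1)p$ on the real task, which proves the claim. ∎

## V. Discussion and Future Work

The three effects identified in [1] together determine the worst-case cost of each sampling method. Model error sets the cost of HC. Tolerance to pushes lowers the cost of RC, and mislabeling raises it at the same rate. The algorithms suggest two practices: stop charging a policy for labels once the rollout has strayed far from it, and use teleoperation to check rare controls that retroactive labels reject.

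The results have limits. They are worst-case statements for finite classes and known budgets, so they do not establish the cause of the outcome of any particular user study. The algorithms enumerate the class, and the RC and mixed algorithms output controllers with memory. Theorem IV.4 assumes that a label does not depend on the robot's current or later controls, although Theorem IV.2 does not need this. Open problems include the exponent below the threshold for labelers who react to the robot's controls, and an efficient version of the vote for deep models.
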